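# Sharp Persistence Bounds for Low-Rank SPDE State-Space Models with Time-Varying Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the error bound for the low-rank state-space model of Rodeschini et al. (2025) can be improved. We consider Matérn innovations of smoothness one on a convex polygon, with Neumann conditions and a known initial state. With $R$ latent variables per time step, their bound has order $H/R$, where the persistence factor $H$ is at most $1/(1-\varphi^2)$ and $\varphi$ is the largest absolute autoregressive coefficient. No state of dimension $R$ achieves a better order. If the state is larger but is driven through a time-varying mesh by $R$ variables per step on average, then for large $R$ the factor $H$ drops to $(1+\log H)^2$, and this order is optimal. Our main results bound the constant over all approximations built causally from linear functionals of the noise, in the long run and as $R\to\infty$. For a common autoregressive coefficient $f$, the factor $1/(1-f^2)$ cannot be reduced below $(1+f^2)(\operatorname{artanh}(f^2)/f^2)^2$, and an explicit scheme comes within a factor $13/12$ of this bound. For distinct non-negative coefficients, we obtain the exact leading constant under strong persistence.

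## 1 Introduction

Environmental fields are often recorded at many sites over long periods, and they change little between consecutive recordings. State-Space Models (SSMs) describe such data through a latent autoregressive Gaussian field. Low-rank versions reduce the computational burden by expanding this field in a limited number of spatial basis functions (Cressie et al., 2010).

Rodeschini et al. (2025) obtain the basis from the Stochastic Partial Differential Equation (SPDE) approach of Lindgren et al. (2011). Their Low-Rank SSM (LR-SSM) replaces each Matérn innovation by its finite element approximation. Their Theorem 3 bounds the mean-square error by a multiple of $Hh^2$, where $h$ is the mesh width and $H=1+\varphi^2+\varphi^4+\cdots$ accumulates past discretisation errors. This factor is large for persistent fields and grows linearly in time at a unit root. In their conclusion, they suggest that a mesh which changes over time might make better use of a given budget.

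For a fixed mesh, convergence rates are well understood (Cox and Kirchner, 2020), and the statistical effect of the rank has been studied by Stein (2014) and Sanz-Alonso and Yang (2022). Recent bounds for non-separable space-time models also use a fixed spatial truncation (Furset et al., 2026).

Two other lines of work are closer to our question. The first is average-case approximation, where tensor-product covariances are known to produce logarithmic factors (Papageorgiou and Wasilkowski, 1990). For stochastic heat equations, Müller-Gronbach and Ritter (2007a,b) give each eigen-coordinate of the noise its own time step. They prove order optimality among methods that evaluate such coordinates, and a squared logarithm appears at the critical eigenvalue decay (2007b, Remark 2). Our constructions borrow this multirate idea.

The second is scheduling. The square-root rule of Ammar and Wong (1985), the lower bound of Kadota et al. (2018, Theorem 6) and the work on Kalman filters by Le Ny et al. (2011) and Dance and Silander (2019) concern which of several processes to refresh. A changing mesh is not restricted in this way, because its coefficients mix the eigen-coordinates. Mixing can strictly outperform every schedule of coordinates, as Section 4 shows, so scheduling bounds do not carry over.

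In this paper, we prove lower bounds that allow arbitrary mixing across locations, components and past times. They follow from two trace inequalities for rank-constrained covariance recursions, which to our knowledge are new. For a common autoregressive coefficient, they locate the optimal constant within a factor $13/12$. For distinct non-negative coefficients, they give its exact leading term as persistence grows. We also construct a finite element SSM that has the optimal order in both the state dimension and the number of latent variables.

Section 2 defines the models and states the results. Section 3 discusses the cost of the likelihood, Section 4 illustrates the bounds, and Section 5 concludes. Proofs are in the Appendix.

## 2 Multivariate State-Space Framework

Following Rodeschini et al. (2025), let

$$
y_t(s)=X_t'(s)\beta+Wz_t(s)+\varepsilon_t(s),\qquad z_t=Fz_{t-1}+\eta_t,\qquad s\in\Omega,
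$$

where $W=[w_1,\dots,w_q]$ is a $p\times q$ loading matrix, $F=\operatorname{diag}(f_1,\dots,f_q)$ with $|f_i|\le1$, and $\varepsilon_t$ is independent Gaussian measurement error. The following assumption holds throughout.

**Assumption 1.** (i) $\Omega\subset\mathbb R^2$ is a convex polygon. (ii) $W$ has full column rank and $z_0=0$. (iii) $\eta_{i,t}=\mathcal S_i\mathcal W_{i,t}$, where the $\mathcal W_{i,t}$ are independent Gaussian white noises and $\mathcal S_i=\sqrt{4\pi}\,\kappa_i(\kappa_i^2-\Delta)^{-1}$, with $\kappa_i>0$ and Neumann conditions.

Part (iii) is the SPDE form of the Matérn model with smoothness one. The regression and measurement error terms need no approximation. We therefore approximate the signal $u_t=Wz_t$ by some $\tilde u_t$ and measure the error by

$$
\mathcal E_T=\frac1T\sum_{t=1}^T\mathbb E\|u_t-\tilde u_t\|^2_{L^2(\Omega)} .
$$

Put

$$
\varphi=\max_i|f_i|,\qquad H=\sum_{n=0}^{T-1}\varphi^{2n},\qquad L=1+\log H .
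$$

The letters $c$ and $C$ denote positive constants that depend only on $\Omega$, $W$, $\kappa_1,\dots,\kappa_q$ and a fixed initial triangulation. In particular, they do not depend on $F$ or $T$.

A **causal scheme** selects, at each time $t$, a number $R_t$ of Gaussian variables that are linear functionals of the white noises up to time $t$. The functionals are specified in advance and are otherwise arbitrary. The approximation $\tilde u_t$ is any function of the variables selected up to time $t$. An LR-SSM on $v$ vertices is a causal scheme with $R_t=qv$. We define the optimal long-run error by

$$
\mathcal E(R)=\inf\Big\{\limsup_{T\to\infty}\mathcal E_T:\ \text{causal schemes with }\limsup_{T\to\infty}\frac1T\sum_{t\le T}R_t\le R\Big\}.
$$

### 2.1 A Low-Rank Model with a Time-Varying Mesh

Let $V_0\subset\dots\subset V_K$ be the piecewise linear spaces on successive uniform refinements of a triangulation. Let $P_k$ be the $L^2$ projection onto $V_k$, with $P_{-1}=0$, and let $\mathcal S_{i,k}$ be the Galerkin approximation of $\mathcal S_i$ in $V_k$.

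At time $t$ we use mesh $\ell(t)$, the largest $k\le K$ such that $4^k$ divides $t$. The **multirate LR-SSM** is $\tilde u_t=W\tilde z_t$, where $\tilde z_0=0$ and

$$
\tilde z_t=F\tilde z_{t-1}+\tilde\eta_t,\qquad
\tilde\eta_{i,t}=\mathcal S_{i,K}\sum_{k=0}^{\ell(t)}(P_k-P_{k-1})\sum_{r=t-4^k+1}^{t}f_i^{\,t-r}\,\mathcal W_{i,r}. \tag{1}
$$

The noise is thus discretised on the current mesh, while the SPDE is solved on the finest one. Fine detail enters rarely, with the variance it has accumulated since it last entered.

The variables $(P_k-P_{k-1})\mathcal W_{i,r}$ are independent, and each is used at one time only. Hence the $\tilde\eta_t$ are independent in time, and (1) is an ordinary linear Gaussian SSM. It has state dimension $N=q\dim V_K$ and uses $R_t=q\dim V_{\ell(t)}$ new variables at time $t$. For $K=0$ it is the LR-SSM without mass lumping.

### 2.2 Approximation Bounds and Optimality

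We first establish the order of the error.

**Theorem 1 (Bound for the Multirate Model).** *For every $F$, $T$ and $R\ge CL$, the meshes in (1) can be chosen so that*

$$
\frac1T\sum_{t\le T}R_t\le R,\qquad N\le \frac{CRH}{L^2},\qquad \max_{t\le T}\mathbb E\|u_t-\tilde u_t\|^2\le \frac{CL^2}{R}.
$$

The proof is in Appendix B. At a unit root, the factor $T$ in the fixed-mesh bound becomes $(1+\log T)^2$.

**Theorem 2 (Optimality of the Order).** *Let $b\ge0$, and let $\tilde u_1,\dots,\tilde u_T$ depend in any way on the whole realisation.*

*(i) If $N\ge1$ and each $\tilde u_t$ lies in one of at most $e^{bN}$ prescribed subspaces of dimension at most $N$, then*
$$\mathcal E_T\ge \frac{cH}{(1+b)N}.$$

*(ii) If $R\ge L$ and the path $(\tilde u_1,\dots,\tilde u_T)$ lies in one of at most $e^{bRT}$ prescribed subspaces of dimension at most $RT$, then*
$$\mathcal E_T\ge \frac{cL^2}{(1+b)R}.$$

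The proof is in Appendix C. On a quasi-uniform mesh $h^2\asymp1/N$, so part (i) shows that Theorem 3 of Rodeschini et al. (2025) is sharp in both $h$ and $H$. Moving the mesh that carries the state cannot remove the factor $H$.

Part (ii) with $b=0$ covers causal schemes, because their best reconstruction is linear in the selected variables. Positive $b$ covers adaptive refinement. Meshes obtained by newest-vertex bisection of a fixed triangulation are encoded by binary forests, so their number is at most exponential in the vertex budget. Refining where the realised signal varies most therefore cannot improve these orders.

For a small target error $\epsilon$, Theorem 2 requires a state dimension of order $H/\epsilon$ and a number of variables per step of order $L^2/\epsilon$. Model (1) attains both, whereas the LR-SSM uses order $H/\epsilon$ variables per step.

We now turn to the constants. Let $\|\cdot\|_*$ denote the nuclear norm, and put $M_i=[\kappa_1w_1,\dots,\kappa_iw_i]$.

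**Theorem 3 (Common Persistence).** *Let $F=fI$ with $0<|f|<1$, and put*

$$
a=f^2,\qquad \alpha=\frac{\operatorname{artanh}a}{a},\qquad A=\frac{|\Omega|^2\|M_q\|_*^2}{4\pi}.
$$

*Then*

$$
(1+a)\,\alpha^2A\ \le\ \liminf_{R\to\infty}R\,\mathcal E(R)\ \le\ \limsup_{R\to\infty}R\,\mathcal E(R)\ \le\ \Big(1+\log\frac1{1-a}\Big)\alpha A .
$$

*The ratio of the two bounds never exceeds $13/12$, and it tends to one as $a\to0$ or $a\to1$.*

The proof is in Appendix E. The theorem covers every stationary model with one latent field and $f\neq0$. For comparison, the best fixed basis is the Karhunen–Loève basis, whose constant is $A/(1-a)$.

Rodeschini et al. (2025) take the $f_i$ to be distinct for identifiability. The last result allows this.

**Theorem 4 (Distinct Persistences).** *Let $1>f_1\ge\dots\ge f_q\ge0$. Put $H_i=1/(1-f_i^2)$, $H_{q+1}=1$ and*

$$
\Theta=\sum_{i=1}^q\|M_i\|_*\log\frac{H_i}{H_{i+1}} .
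$$

*Then the lower and upper limits of $R\,\mathcal E(R)$ as $R\to\infty$ both lie within $C(1+\Theta)$ of*

$$
\frac{|\Omega|^2}{8\pi}\,\Theta^2 .
$$

The proof is in Appendix F. Since $\Theta\to\infty$ as $f_1\to1$, the leading constant is exact in this limit, however the other coefficients vary. The formula has a simple reading. On time scales between $H_{i+1}$ and $H_i$, only the first $i$ components retain their memory, and each logarithmic unit of such scales contributes $\|M_i\|_*$.

## 3 Likelihood evaluation

The average of $R_t$ also governs the cost of the backward information filter (Mayne, 1966). In nodal coordinates, write (1) as $\tilde z_t=F\tilde z_{t-1}+U_t\xi_t$ with $\xi_t\sim\mathcal N(0,I_{R_t})$, where $F$ now denotes the corresponding diagonal $N\times N$ matrix.

Given $\tilde z_t=z$, the density of the observations from time $t$ onwards has the form $d\exp(-z'Yz/2+g'z)$. With $Q=I+U_t'YU_t$, integrating out $\xi_t$ gives

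$$
Y\leftarrow F(Y-YU_tQ^{-1}U_t'Y)F,\qquad g\leftarrow F(g-YU_tQ^{-1}U_t'g),
$$

and multiplies $d$ by $|Q|^{-1/2}\exp(g'U_tQ^{-1}U_t'g/2)$. All right-hand sides use the old values. This step takes $\mathcal O(N^2R_t)$ operations, and each scalar observation involves at most $3q$ coordinates.

The $U_t$ are column blocks of a single matrix, which can be computed in $\mathcal O(N^3)$ operations, and $N\le CRT$ in Theorem 1. With $m$ observations per step, the exact likelihood of (1) therefore costs $\mathcal O(T(m+N^2R))$.

At accuracy $\epsilon$, the dense part of the cost per step is $\mathcal O(HL^2\cdot H/\epsilon^3)$, against order $H^3/\epsilon^3$ for the same recursion on a fixed mesh. The saving is a factor $H/L^2$. This comparison concerns the dense recursion and is not a lower bound for other algorithms.

## 4 Numerical illustration

Table 1 evaluates the formulas of Theorem 3. The coefficients fitted to daily air quality data by Rodeschini et al. (2025) lie between 0.82 and 0.95. In this range the possible gain is moderate: at $f=0.9$, the constant of the best fixed basis can be lowered by about 30%, but not by 34%. Large gains require stronger persistence.

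| $f$ | Best fixed basis | Attained by a causal scheme | Lower bound for all causal schemes |
|---|---|---|---|
| 0.5 | 1.33 | 1.32 | 1.30 |
| 0.9 | 5.26 | 3.70 | 3.50 |
| 0.99 | 50.3 | 11.5 | 10.9 |
| 0.999 | 500 | 25.0 | 23.9 |

*Table 1: Long-run error in units of $A/R$, as $R\to\infty$.*

A small example shows why the lower bounds must allow mixing. Take two independent Gaussian random walks with step variances 4 and 1, and allow one exact reading per step. A schedule that reads the second walk with frequency $r$, and the first otherwise, has long-run error at least

$$
4r+\tfrac12(1/r-1)\ge2\sqrt2-\tfrac12>2.3 .
$$

Now read their sum and their difference alternately. The two coordinates have a common error variance $v$, which evolves by $v\mapsto(5v+4)/(4v+5)$ and converges to 1. The long-run error is therefore 2. This value equals the lower bound of Lemma 2 below, with $a=1$, $B=\operatorname{diag}(2,1)$ and $\theta=3/2$.

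## 5 Conclusion

The persistence factor in the LR-SSM bound is unavoidable when rank means the dimension of the state. When rank means the average number of new latent variables per step, a time-varying mesh reduces the factor to its squared logarithm, and no further reduction in order is possible.

Three questions remain open. The exact constant for fixed $f$ is located only within the interval of Theorem 3. The schemes behind Theorems 3 and 4 use eigenfunctions, and for finite elements we have proved only the optimal order. Finally, we have not studied the parameter estimates obtained from (1).

## Appendix

Appendix A fixes notation. Appendices B and C prove the results on the order. Appendix D establishes the two trace inequalities, which are applied in Appendices E and F.

## A Notation

Inequalities between symmetric matrices or operators refer to the positive semidefinite order, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

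Let $(\mu_j,e_j)_{j\ge1}$ be the Neumann eigenpairs of $-\Delta$, in increasing order. By Weyl's law, $\mu_j\sim4\pi j/|\Omega|$. The eigenvalues of $\mathcal S_i$ therefore satisfy

$$
s_{ij}=\frac{\sqrt{4\pi}\,\kappa_i}{\kappa_i^2+\mu_j}\sim\frac{c_0\kappa_i}{j},\qquad c_0=\frac{|\Omega|}{\sqrt{4\pi}} . \tag{2}
$$

In particular, $c/j\le s_{ij}\le C/j$. The coordinates $z_{ij,t}=\langle z_{i,t},e_j\rangle$ are independent autoregressions with coefficients $f_i$ and innovation variances $s_{ij}^2$.

## B Proof of Theorem 1

Let $J\ge1$ be a power of 4, and obtain mesh 0 by refining the initial triangulation $\log_4J$ times. Then $\dim V_k\le CJ4^k$, and the mesh widths satisfy $h_k^2\le C/(J4^k)$.

On a convex polygon, the Aubin–Nitsche estimate gives $\|\mathcal S_i-\mathcal S_{i,k}\|_{L^2\to L^2}\le Ch_k^2$ (Brenner and Scott, 2008, Chapter 5). The variational characterisation of the Galerkin solution gives $0\le\mathcal S_i-\mathcal S_{i,k}\le\mathcal S_i$. The $j$th eigenvalue of this difference is thus at most $C\min(h_k^2,1/j)$, so $\|\mathcal S_i-\mathcal S_{i,k}\|_{HS}^2\le Ch_k^2$.

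Since $\mathcal S_{i,k}=\mathcal S_{i,k}P_k$, we have

$$
\mathcal S_i-\mathcal S_{i,K}P_k=(\mathcal S_i-\mathcal S_{i,k})(I-P_k)+(\mathcal S_i-\mathcal S_{i,K})P_k .
$$

Consequently,

$$
\|\mathcal S_i-\mathcal S_{i,K}P_k\|_{HS}^2\le \frac{C}{J4^k},\qquad 0\le k\le K. \tag{3}
$$

The level-$k$ part of $\mathcal W_{i,r}$ has entered (1) by time $t$ exactly when $[r,t]$ contains a multiple of $4^k$. With $k(r,t)=\max_{r\le r'\le t}\ell(r')$, it follows that

$$
z_{i,t}-\tilde z_{i,t}=\sum_{r=1}^tf_i^{\,t-r}\big(\mathcal S_i-\mathcal S_{i,K}P_{k(r,t)}\big)\mathcal W_{i,r}.
$$

Any $n$ consecutive integers contain a multiple of $4^{\lfloor\log_4n\rfloor}$. Hence $4^{-k(r,t)}\le4/n+4^{-K}$ for $n=t-r+1$.

Choose $K=\lceil\log_4(H/L)\rceil\ge0$. By independence and (3),

$$
\mathbb E\|u_t-\tilde u_t\|^2\le\frac CJ\sum_{n=1}^T\varphi^{2(n-1)}\Big(\frac1n+4^{-K}\Big)\le\frac{CL}J .
$$

For the last step, the terms $\varphi^{2(n-1)}/n$ sum to at most $L$ over $n\le H$ and to at most 1 over $n>H$, while $4^{-K}H\le L$.

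At most $T/4^k$ times use level $k$, so the average of $R_t$ is at most $CJ(K+1)\le C_1JL$. For $R\ge C_1L$, take $J$ to be the largest power of 4 with $C_1JL\le R$. The error is then at most $CL^2/R$, and $N\le CJ4^K\le CRH/L^2$. $\square$

## C Proof of Theorem 2

We use a standard union bound.

**Lemma 1.** *Let $u$ be a centred Gaussian element of a Hilbert space whose covariance has $n$ eigenvalues that are at least $\lambda$. If $\tilde u$ takes values in a union of at most $e^{bd}$ subspaces of dimension at most $d$, then*
$$\mathbb E\|u-\tilde u\|^2\ge\lambda\{n-(4b+2)d\}.$$

*Proof.* Project onto the $n$ eigenvectors and standardise. This map has norm at most $\lambda^{-1/2}$ and sends $u$ to $\xi\sim\mathcal N(0,I_n)$. If $\Pi_k$ are the orthogonal projections onto the images of the subspaces, then

$$
\|u-\tilde u\|^2\ge\lambda\big(|\xi|^2-\max_k|\Pi_k\xi|^2\big).
$$

By Jensen's inequality,

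$$
\mathbb E\max_k|\Pi_k\xi|^2\le4\log\sum_k\mathbb E\,e^{|\Pi_k\xi|^2/4}\le4bd+2d\log2 .\qquad\square
$$

Fix $i$ with $|f_i|=\varphi$. By independence, the covariance of the signal dominates that of $w_iz_i$.

*Part (i).* The $j$th eigenvalue of $\operatorname{Cov}(u_t)$ is at least $cg_t/j^2$, where $g_t=\sum_{n<t}\varphi^{2n}\ge tH/T$. Lemma 1 with $d=N$ and $n=\lceil(8b+4)N\rceil$ bounds the error at time $t$ from below by $cg_t/\{(1+b)N\}$. Averaging over $t$ gives the claim.

*Part (ii).* Consider $T$ steps of a unit-innovation autoregression with coefficient $f_i$, started at zero. Its precision matrix is at most the tridiagonal Toeplitz matrix with diagonal $1+f_i^2$ and off-diagonal $-f_i$. Since $1-\varphi\le1/H$, the eigenvalues of the latter satisfy

$$
1+\varphi^2-2\varphi\cos\frac{k\pi}{T+1}\le C\delta_k^2,\qquad \delta_k=\frac1H+\frac kT\le2,\qquad k=1,\dots,T .
$$

The covariance of the path thus dominates an operator whose eigenvalues, indexed by $(j,k)$, are at least $c/(j\delta_k)^2$. For $M\ge2$, the number of pairs with $j\delta_k\le M$ is

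$$
\sum_{k=1}^T\Big\lfloor\frac M{\delta_k}\Big\rfloor\ge\frac{MT}2\sum_{k=1}^T\frac1{T/H+k}\ge\frac{MT}2\log\Big(1+\frac H2\Big)\ge c_1MTL,
$$

where we used $H\le T$.

Take $M=C_2(1+b)R/L$, with $C_2\ge2$ so large that $c_1MTL\ge(8b+4)RT$. Lemma 1 with $d=RT$ and $\lambda=c/M^2$ gives $T\mathcal E_T\ge cTL/M$, as required. $\square$

## D Trace Inequalities for Causal Schemes

Let $x_t\in\mathbb R^n$ satisfy $x_0=0$ and $x_t=Gx_{t-1}+\zeta_t$, where $\zeta_t$ is linear in the white noises at time $t$ and has covariance $\Lambda$. Let $X_t$ now denote the conditional covariance of $x_t$ given the variables selected by a causal scheme up to time $t$.

The innovation $\zeta_t$ is independent of the past. Conditioning on $R_t$ further Gaussian variables subtracts a positive semidefinite matrix of rank at most $R_t$. Hence

$$
X_0=0,\qquad X_t\ge0,\qquad D_t:=GX_{t-1}G'+\Lambda-X_t\ge0,\qquad \operatorname{rank}D_t\le R_t . \tag{4}
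$$

This remains true if we also condition on white noise coordinates that are independent of the whole sequence $(\zeta_t)$.

In both lemmas, $\limsup_T T^{-1}\sum_{t\le T}R_t\le R$ with $R>0$. The proofs use Lyapunov drift arguments, which are familiar in scalar scheduling (Kadota et al., 2018). Here the matrices need not commute.

**Lemma 2.** *Suppose that (4) holds with $G=fI$, $a=f^2\in(0,1]$ and $\Lambda=B>0$. Then, for every $\theta>0$,*

$$
\liminf_{T\to\infty}\frac1T\sum_{t\le T}\operatorname{tr}(BX_t)\ge(1+a)\theta^2(n-R)-\frac1{2a}\operatorname{tr}\big[\{(1+a)\theta I-B\}^2\big].
$$

*Proof.* Put $Z_t=aX_{t-1}+B$ and $r_t=\operatorname{rank}D_t$. We first reduce to the case $\operatorname{rank}X_t=n-r_t$.

For $Z>0$ and a subspace $\mathcal H$, define the matrix $Z/\mathcal H$ by

$$
v'(Z/\mathcal H)v=\min_{h\in\mathcal H}(v-h)'Z(v-h).
$$

It is increasing in $Z$ and equals $Z^{1/2}(I-\Pi)Z^{1/2}$, where $\Pi$ is the orthogonal projection onto $Z^{1/2}\mathcal H$.

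Take $\mathcal H_t=Z_t^{-1}\operatorname{range}D_t$. The matrix $Z_t^{-1/2}D_tZ_t^{-1/2}$ lies between 0 and $I$, so it is at most the projection onto its range $Z_t^{1/2}\mathcal H_t$. Thus $X_t\ge Z_t/\mathcal H_t$.

By induction, the sequence defined by $\hat X_0=0$ and $\hat X_t=(a\hat X_{t-1}+B)/\mathcal H_t$ satisfies $\hat X_t\le X_t$. It obeys (4) with decrements of rank $r_t$, and $\hat X_t$ has rank $n-r_t$ for $t\ge1$. We may therefore replace $X_t$ by $\hat X_t$.

Put $\vartheta=(1+a)\theta$. We have

$$
\begin{aligned}
\operatorname{tr}Z_t^2&\ge\operatorname{tr}X_t^2+\operatorname{tr}D_t^2,\\
\operatorname{tr}D_t^2&\ge2\vartheta\operatorname{tr}D_t-\vartheta^2r_t,\\
\operatorname{tr}X_t^2&\ge2\theta\operatorname{tr}X_t-\theta^2(n-r_t).
\end{aligned}
$$

The first inequality holds because $\operatorname{tr}(X_tD_t)\ge0$. The other two follow by completing the square in each non-zero eigenvalue.

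Let $V(X)=\operatorname{tr}[(aX-\vartheta I)^2]\ge0$. Substitute $Z_t=aX_{t-1}+B$ and $D_t=Z_t-X_t$ in the first two inequalities, and then use the third. This gives

$$
\begin{aligned}
2a\operatorname{tr}(BX_{t-1})&\ge V(X_t)-V(X_{t-1})+(1-a^2)\big(\operatorname{tr}X_t^2-2\theta\operatorname{tr}X_t\big)\\
&\qquad+\vartheta^2(n-r_t)-\operatorname{tr}[(\vartheta I-B)^2]\\
&\ge V(X_t)-V(X_{t-1})+2a(1+a)\theta^2(n-r_t)-\operatorname{tr}[(\vartheta I-B)^2].
\end{aligned}
$$

Averaging over $t$ proves the claim, since the differences of $V$ telescope and $r_t\le R_t$. $\square$

**Lemma 3.** *Suppose that (4) holds with $G=e^\Gamma$ for a real matrix $\Gamma$, and that $\Lambda\ge GBG'$ for some $B\ge0$. Then*

$$
\liminf_{T\to\infty}\frac1T\sum_{t\le T}\operatorname{tr}(BX_t)\ge\frac{(\operatorname{tr}B)^2}{2(R+\|\Gamma\|_*)}-\frac12\operatorname{tr}B^2 .
$$

*Proof.* For $\theta>0$, let $\psi(x)=\int_0^x(\theta-v)_+\,dv$ and $V(X)=\operatorname{tr}\psi(X)$. On positive semidefinite matrices, $V$ is increasing and $0\le V\le n\theta^2/2$. We follow $V$ through the three parts of one time step.

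First, $\psi'(Y)\ge\theta I-Y$, so

$$
V(X+B)-V(X)=\int_0^1\operatorname{tr}\{\psi'(X+vB)B\}\,dv\ge\theta\operatorname{tr}B-\operatorname{tr}(BX)-\tfrac12\operatorname{tr}B^2 .
$$

Second, along $Y_v=e^{v\Gamma}Ye^{v\Gamma'}$, the derivative of $V(Y_v)$ is $2\operatorname{tr}\{\Gamma Y_v\psi'(Y_v)\}$. Since $0\le x\psi'(x)\le\theta^2/4$, we obtain

$$
V(GYG')\ge V(Y)-\tfrac12\theta^2\|\Gamma\|_* .
$$

Third, by interlacing, the $k$th largest eigenvalue of $X_t$ is at least the $(k+R_t)$th largest eigenvalue of $X_t+D_t$. Hence

$$
V(X_t)\ge V(X_t+D_t)-\tfrac12\theta^2R_t .
$$

Since $X_t+D_t\ge G(X_{t-1}+B)G'$, the three bounds combine to

$$
V(X_t)-V(X_{t-1})\ge\theta\operatorname{tr}B-\operatorname{tr}(BX_{t-1})-\tfrac12\operatorname{tr}B^2-\tfrac12\theta^2(R_t+\|\Gamma\|_*).
$$

Average over $t$, use the boundedness of $V$, and optimise over $\theta$. $\square$

## E Proof of Theorem 3

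Here $u_t=fu_{t-1}+W\eta_t$. Let $\rho_1^2\ge\rho_2^2\ge\cdots$ be the positive eigenvalues of $\operatorname{Cov}(W\eta_t)$. The corresponding coordinates $u_{j,t}$ of $u_t$ are independent autoregressions.

The $\rho_j$ are the singular values of the matrices $W\operatorname{diag}(s_{1k},\dots,s_{qk})$, $k\ge1$. By (2), the number of them exceeding $x$ is asymptotic to $c_0\|M_q\|_*/x$ as $x\to0$. Therefore

$$
\rho_j\sim\frac{\sqrt A}{j},\qquad \sum_{j>J}\rho_j^2\sim\frac AJ . \tag{5}
$$

This also gives the constant $A/(1-a)$ for the best fixed basis.

**Lower bound.** Fix $\theta>0$, and let $\bar\rho_j$ be the point of $[(1-a)\theta,(1+a)\theta]$ nearest to $\rho_j$. Put $x_{j,t}=\bar\rho_j^{1/2}u_{j,t}/\rho_j$ for $j\le n$. This vector has innovation covariance $B=\operatorname{diag}(\bar\rho_j)$, and the error at time $t$ is at least

$$
\sum_{j\le n}\frac{\rho_j^2}{\bar\rho_j}(X_t)_{jj}\ \ge\ \operatorname{tr}(BX_t)-\sum_{j\le n}\frac{(\bar\rho_j^2-\rho_j^2)_+}{1-a}.
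$$

The inequality uses $0\le(X_t)_{jj}\le\bar\rho_j/(1-a)$.

Apply Lemma 2 and let $n\to\infty$. We obtain

$$
\mathcal E(R)\ge\theta^2\sum_{j\ge1}\Phi(\rho_j/\theta)-(1+a)\theta^2R,
$$

where

$$
\Phi(v)=\begin{cases}
v^2/(1-a),&0\le v\le1-a,\\
1+a-(1+a-v)^2/(2a),&1-a\le v\le1+a,\\
1+a,&v\ge1+a.
\end{cases}
$$

The function $\Phi$ is continuous, non-decreasing, bounded and quadratic near zero. By (5) and comparison with an integral, as $\theta\to0$,

$$
\frac{\theta}{\sqrt A}\sum_j\Phi(\rho_j/\theta)\to\int_0^\infty\frac{\Phi(v)}{v^2}\,dv=\int_0^\infty\frac{\Phi'(v)}{v}\,dv=2+\int_{1-a}^{1+a}\frac{1+a-v}{av}\,dv=2(1+a)\alpha .
$$

The choice $\theta=\alpha\sqrt A/R$ now gives $R\,\mathcal E(R)\ge(1+a)\alpha^2A+o(1)$.

**Upper bound.** Suppose that a unit-innovation autoregression is read every $k$ steps and forecast in between. Its long-run error is

$$
\gamma_k=\sum_{l\ge1}(1-l/k)_+\,a^{l-1}.
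$$

Thus $\gamma_1=0$, $\gamma_\infty=1/(1-a)$, and

$$
\gamma_{k+1}-\gamma_k=\frac{d_k}{k(k+1)},\qquad d_k=\sum_{l=1}^kl\,a^{l-1}.
$$

For $J>0$, define the increasing thresholds

$$
J_k=J\Big/\Big(1-a+\frac ak+\frac a{k+1}\Big).
$$

Read $u_{j,t}$ with period $\min\{k:j\le J_k\}$, and never if there is no such $k$. The average number of readings is

$$
\sum_{k\ge1}\frac{\lfloor J_k\rfloor}{k(k+1)}\le J\int_0^1\frac{dr}{1-a+2ar}=J\alpha .
$$

The inequality holds because the integrand is convex and equals $J_k/J$ at the midpoint of $[1/(k+1),1/k]$.

Since $J_k\ge2J/3$ for all $k$, (5) shows that, as $J\to\infty$, the long-run error is

$$
\begin{aligned}
\sum_{k\ge1}(\gamma_{k+1}-\gamma_k)\sum_{j>J_k}\rho_j^2
&\sim\frac AJ\Big\{(1-a)\gamma_\infty+a\sum_{k\ge1}d_k\Big(\frac1{k^2}-\frac1{(k+1)^2}\Big)\Big\}\\
&=\frac AJ\Big(1+\sum_{l\ge1}\frac{a^l}l\Big)=\frac AJ\Big(1+\log\frac1{1-a}\Big).
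\end{aligned}
$$

Taking $J=R/\alpha$ gives the upper bound.

**Ratio.** From $\alpha=\sum_{k\ge0}a^{2k}/(2k+1)$ and $(2k+2)(2k+3)\ge6(2k+1)$, we get

$$
1+\log\frac1{1-a}-(1+a)\alpha=\sum_{k\ge0}\frac{a^{2k+2}}{(2k+2)(2k+3)}\le\frac{a^2\alpha}6\le\frac{(1+a)\alpha}{12}.
$$

This proves the bound $13/12$. The series vanishes as $a\to0$. As $a\to1$, it stays bounded while $\alpha\to\infty$. The ratio therefore tends to one in both limits. $\square$

## F Proof of Theorem 4

Let $F_i=\operatorname{diag}(f_1,\dots,f_i)$ and $E_i=(M_i'M_i)^{1/2}>0$, so that $\operatorname{tr}E_i=\|M_i\|_*$. For large $J$, divide the spatial indices into the bands

$$
\mathcal B_i=\{j:JH_{i+1}<j\le JH_i\},\qquad i=1,\dots,q.
$$

Then $|\mathcal B_i|\le JH_i$, and $\sum_{j\in\mathcal B_i}1/j\to\log(H_i/H_{i+1})$ as $J\to\infty$.

**Lower bound.** We use only the bands with $H_i\ge2$. Their contribution $\Theta'$ to $\Theta$ satisfies $0\le\Theta-\Theta'\le C$. If there are no such bands, the claim is trivial.

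For $j$ in one of these bands $\mathcal B_i$, retain $z_{1j},\dots,z_{ij}$. Reveal all the other coordinates $z_{kj}$, at all times, to the scheme. This can only reduce the minimal error.

Fix $\delta\in(0,1)$, and put $\tau_j=(1-\delta)c_0/j$ and

$$
x_{j,t}=\tau_j^{-1/2}E_i^{1/2}\,(z_{1j,t}/\kappa_1,\dots,z_{ij,t}/\kappa_i)' .
$$

In these coordinates, the squared error in the signal is the quadratic form with matrix $B_j=\tau_jE_i$. By (2), the innovation covariance is at least $B_j$ when $J$ is large. The transition matrix is $G_j=E_i^{1/2}F_iE_i^{-1/2}$, and

$$
G_jB_jG_j'=\tau_jE_i^{1/2}F_i^2E_i^{1/2}\le B_j .
$$

Moreover, $G_j=e^{\Gamma_j}$ with $\Gamma_j=E_i^{1/2}(\log F_i)E_i^{-1/2}$. Since $f_i^2\ge1/2$, we have $\|\Gamma_j\|_*\le C/H_i$.

The block diagonal matrices $B$ and $\Gamma$ formed from these blocks thus satisfy the conditions of Lemma 3, with

$$
\|\Gamma\|_*\le CJ,\qquad \operatorname{tr}B^2\le C/J,\qquad \operatorname{tr}B\to(1-\delta)c_0\Theta' .
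$$

Take $J=R/(1+\Theta)$, and let $R\to\infty$ and then $\delta\to0$. This gives

$$
\liminf_{R\to\infty}R\,\mathcal E(R)\ge\frac{c_0^2\Theta'^2}{2\{1+C/(1+\Theta)\}}-C(1+\Theta)\ge\frac{c_0^2\Theta^2}2-C(1+\Theta).
$$

**Upper bound.** For $j\le J$, read all $q$ coordinates at every step. Approximate $z_{kj}$ by zero whenever $j>JH_k$. These omitted coordinates are independent of the rest and contribute an error of at most

$$
C\sum_kH_k\sum_{j>JH_k}j^{-2}\le C/J .
$$

It remains to treat the first $i$ coordinates for $j\in\mathcal B_i$. Write them as $\operatorname{diag}(s_{1j},\dots,s_{ij})\,\omega_t$, where $\omega_t=F_i\omega_{t-1}+\xi_t$ and the $\xi_t$ are independent standard normal vectors. By (2), an approximation $\tilde\omega_t$ contributes

$$
(1+o(1))\,(c_0/j)^2\,\mathbb E|E_i(\omega_t-\tilde\omega_t)|^2 \tag{6}
$$

to the error, uniformly in $j>J$.

Let $(\sigma_l,v_l)$ be orthonormal eigenpairs of $E_i$, and put $n_l=\lceil j/(J\sigma_l)\rceil\le Cj/J$. At each multiple of $n_l$, select the sum of $v_l'\xi_r$ over the last $n_l$ steps. With $t_l(r)$ denoting the first multiple of $n_l$ that is at least $r$, set

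$$
\tilde\omega_t=\sum_{l=1}^i\ \sum_{r:\,t_l(r)\le t}F_i^{\,t-t_l(r)}v_lv_l'\xi_r .
$$

This is a function of the variables selected up to time $t$.

The variables $v_l'\xi_r$ are independent, so their contributions to the error add. Write $d=t_l(r)-r<n_l$. Summed over all times, the contribution of $v_l'\xi_r$ to the expectation in (6) is

$$
\sum_{k=0}^{d-1}|E_iF_i^kv_l|^2+\sum_{k\ge0}|E_iF_i^k(F_i^d-I)v_l|^2\le d\,\sigma_l^2+\frac{Cn_l^2}{H_i}.
$$

For the first sum we used $\|I-F_i^k\|\le\min(1,k/H_i)$. The second is at most $Cd^2\sum_{k\le i}(1-f_k)^2H_k\le Cd^2/H_i$.

The delay $d$ has average $(n_l-1)/2\le j/(2J\sigma_l)$. The long-run average of the expectation in (6) is therefore at most

$$
\frac{j\,\|M_i\|_*}{2J}+\frac{Cj^2}{J^2H_i}.
$$

Summing over the bands, the total long-run error is at most $\{c_0^2\Theta/2+C+o(1)\}/J$.

The average number of selected variables is at most

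$$
qJ+\sum_i\sum_{j\in\mathcal B_i}\frac{J\|M_i\|_*}{j}=J\{q+\Theta+o(1)\}.
$$

Taking $J=R/(q+1+\Theta)$ gives

$$
\limsup_{R\to\infty}R\,\mathcal E(R)\le \frac{c_0^2\Theta^2}{2}+C(1+\Theta).
$$

Since $c_0^2/2=|\Omega|^2/(8\pi)$, the theorem follows. $\square$
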